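# Iterated belief revision: from one mind to many

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of revisions heard by several agents changes all their minds at once. Can it make two of them trade their doxastic states? Can it give each of a hundred agents the state of any prescribed other? The abilities introduced by Liberatore, such as plasticity, do not tell, because they choose the sequence for one agent. The *capacity* of a revision mechanism is defined here as the size of the largest set of doxastic states such that every function from the set to itself is performed by some sequence of revisions. It is studied for ten mechanisms, on connected preorders over the $n$ models of a finite alphabet of at least two variables, with consistent formulae and sequences of any length.

Lexicographic, very radical, moderate severe and deep severe revisions have capacity $1$. Full meet, plain severe and radical revisions have capacity $2$. Severe revision has capacity exactly $2^{n-1}-3$, and one more state is excluded by the parity obstruction of the fifteen puzzle. Natural and restrained revisions have capacity $n^{(1-o(1))n}$, although they are not plastic.

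## 1 Introduction

Postulates say how a revision must behave. Liberatore [Lib25] proposed to also ask what it is able to do: which doxastic states can be reached from which others by a sequence of revisions. Each of his abilities concerns a single agent, and the sequence is tailored to that agent. Yet information is often public. A news bulletin or a testimony is the same for all who hear it, whatever they believed before.

Anna and Marco are looking for their keys. Anna believes them to be in the office or in the kitchen. Marco believes them to be in the office. Both add a report to their beliefs when it is consistent with them, and otherwise believe the report alone. This is full meet revision. They hear three reports.

| report | Anna | Marco |
|---|---|---|
| (initially) | office or kitchen | office |
| kitchen or car | kitchen | kitchen or car |
| car or office | car or office | car |
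| office or kitchen | office | office or kitchen |

They received the same information and revised in the same way, and each now has the beliefs the other started with.

Could this happen under another mechanism? Could two agents trade their states while a third ends where it started? How many agents can be moved independently of each other by speaking to all of them together? This number is the capacity of the mechanism.

Two features of [Lib25] lead to this question. First, the sequence that proves very radical revision plastic works for every initial state, so it brings a whole audience to agreement. Whether a common sequence can produce a prescribed disagreement is not considered there. Second, that article divides revisions into contingent and non-contingent, but its abilities miss the division. They do not distinguish natural from lexicographic revision, or severe from deep severe revision.

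Capacity distinguishes them by a wide margin. On three variables, deep severe revision cannot make two agents trade their states. Severe revision can rearrange 125 suitably chosen states in every possible way, and it cannot do so with 126.

The closest other works ask different questions. Baltag and Smets [BS09] study fixed points and cycles of the beliefs of a group under public upgrades, by sentences that may speak about the beliefs themselves. Sauerwald and Beierle [SB22] simulate Turing machines by designing a revision operator for each machine, over infinitely many states. Here the formulae are propositional, the states are finitely many and the mechanisms are the existing ones.

Section 2 recalls the mechanisms and Section 3 defines their abilities on audiences. Section 4 presents the results and Section 5 discusses them. The formal definitions of the mechanisms and all proofs are in the Appendices.

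## 2 Belief revision

The alphabet is finite and has at least two variables. Its set of models is $W$, and $n=|W|$. In particular, $n$ is even and at least $4$. A formula is identified with its set of models. Only consistent formulae are used as revisions. Two sets *meet* if their intersection is not empty. Logarithms are in base two.

A doxastic state is a connected preorder on $W$. It is written as the list of its nonempty classes $C=[C(0),\ldots,C(\omega)]$, from the most to the least believed. The flat state is $[W]$. A state is *strict* if all its classes are singletons.

A state is equally described by its *spheres* [Gro88], the sets
$$S_j=C(0)\cup\cdots\cup C(j).$$
They form a chain ending in $W$. The index of the smallest sphere that meets $A$ is $\mathrm{imin}(A)$, and $\min(A)=S_{\mathrm{imin}(A)}\cap A$.

A mechanism $\mathrm{rev}$ turns $C$ into $C\,\mathrm{rev}(A)$. For a sequence of formulae $w=A_1,\ldots,A_m$, the state $C\,\mathrm{rev}(A_1)\cdots\mathrm{rev}(A_m)$ is written $Cw$. The sequence $w$ repeated $p$ times is $w^p$.

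The mechanisms are the ten of [Lib25]. Most of them also appear in Rott's catalogue [Rot09].

- **Natural revision** [Bou96] promotes $\min(A)$ only. **Restrained revision** [BM06] also breaks the ties in favor of $A$.
- **Lexicographic revision** [Spo88, Nay94] promotes all of $A$. **Very radical revision** also merges all other models into one class.
- **Radical revision** is like very radical revision, but it promotes no model from the last class of a non-flat state.
- **Full meet revision** promotes $\min(A)$ and merges all other models.
- **Severe revision** promotes $\min(A)$ and merges the models it overtakes. **Plain severe revision** merges one more class.
- **Moderate severe** and **deep severe revisions** promote all of $A$. The first merges the models overtaken by $\min(A)$, the second those overtaken by any model of $A$.

A revision is contingent if it accepts $A$ only in the most believed situations that allow it. Natural and severe revisions are contingent. Lexicographic, very radical, moderate severe and deep severe revisions are not.

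## 3 Abilities

An *audience* is a nonempty set $F$ of doxastic states, thought of as one agent for each state. All agents use the same mechanism and hear the same formulae. A sequence $w$ *performs* a function $f:F\to F$ if $Cw=f(C)$ for all $C\in F$. The targets are taken in the audience itself, so that a change can always be followed by another.

**swapping:** making two agents trade their states

This is what happened to Anna and Marco.

**Definition 1.** *A revision is swapping if $Cw=G$ and $Gw=C$ for some states $C\neq G$ and some sequence $w$.*

**shuffling:** redistributing the states of an audience in every way

No state is lost, but the speaker decides who holds which.

**Definition 2.** *A revision shuffles $F$ if every permutation of $F$ is performed by some sequence.*

**steering:** choosing the final state of each agent independently

This is the counterpart of plasticity for an audience. Some agents may be brought to agree while the others are kept apart.

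**Definition 3.** *A revision steers $F$ if*
$$\forall f:F\to F\ \ \exists w\ \ \forall C\in F\ .\ Cw=f(C).$$
*Its capacity is the largest size of an audience it steers.*

Steering implies shuffling. Shuffling two or more states implies swapping. The empty sequence steers every audience of one state, so the capacity is at least one.

## 4 Results

The ten mechanisms fall on four levels.

| revision | swapping | capacity | proof |
|---|---|---|---|
| lexicographic, very radical, moderate severe, deep severe | no | $1$ | Theorem 2 |
| full meet, plain severe, radical | yes | $2$ | Theorem 3 |
| severe | yes | $2^{n-1}-3$ | Theorem 4 |
| natural, restrained | yes | $n^{(1-o(1))n}$ | Theorem 5 |

All lower bounds are proved for steering and all upper bounds for shuffling. The table is therefore the same for both abilities.

### 4.1 General results

Some revisions change each sphere without looking at the others. They intersect it with a fixed set and add a fixed set, under a condition that larger spheres also satisfy. Theorem 1 proves that such changes never permute doxastic states, except by leaving them as they are. This covers four of the mechanisms, even when they are mixed in one sequence.

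For lexicographic revision alone this is known. Its sequences act as the faces of the braid arrangement, which are idempotent [BHR99, Bro00].

### 4.2 The capacities of the revisions

Under full meet, plain severe and radical revision, only states of at most two classes can be traded. An agent in such a state accumulates information until it is contradicted, and then restarts. Agents that remain different restart in a fixed circular order (Lemma 4). They can be rotated, but two of them cannot be swapped while a third stays in place.

Severe revision is a sliding puzzle. The squares of the board are the $2^{n-1}-1$ ways of cutting $W$ into two nonempty parts. An agent stands on the cut that separates its last class from the other models. Revisions can slide one agent to an adjacent square while all others keep theirs (Lemma 8). With two vacant squares, every rearrangement is possible (Lemma 9). With only one, all permutations are even (Lemma 6). The capacity is $5$ on two variables, $125$ on three and $32765$ on four.

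The initial states need not be special. Up to $2^{n-1}-3$ agents can be sent to independently chosen states of a largest steered audience, provided that their last classes are different and no two of them cover all models (Corollary 1).

Natural revision turns a strict order into a memory. A fixed sequence of formulae can read the order of a block of models, compute any function of it and write the result back (Lemmas 11–13). Only a vanishing fraction of the models is needed as working space. Restrained revision does the same. There are at most $n^n$ doxastic states, so no mechanism on connected preorders has an asymptotically larger exponent.

## 5 Conclusions

Power over one agent does not predict power over many. Very radical, moderate severe and deep severe revisions are plastic [Lib25]: they take one agent to every non-flat state. Yet they cannot swap two agents. Natural revision is not plastic, but it steers far more states than severe revision when $n$ is large.

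Contingency acquires a technical consequence. Natural and lexicographic revisions coincide on formulae contained in a single class, and so do severe, moderate severe and deep severe revisions. Such formulae suffice for the reachability results on these mechanisms in [Lib25]. In an audience, a formula may lie in one class for one agent and span many classes for another, and the mechanisms then behave differently. Contingency is not the only source of swaps, however: radical revision obtains them by falling back to the flat state.

The exact capacity of natural and restrained revisions is not determined here. Its logarithm is proved to lie between $n\log n-2n\log\log n-O(n)$ and $\log((n-1)!)$. Whether the term $n\log\log n$ can be removed is open.

The sequences in the proofs are long, and for large audiences they must be. There are at most $2^{nm}$ sequences of length at most $m$, and $k^k$ functions on $k$ states. Some function therefore needs at least $(k\log k)/n$ revisions. The capacity under a bound on the length of the sequences, or on the size of the formulae, is another open question.

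## A General results

A *collapse* $p\to q$ is the function that sends an element $p$ to a different element $q$ and fixes all others. The following fact is standard.

**Lemma 1.** *Every function from a finite set to itself is a composition of permutations and copies of any one given collapse.*

*Proof.* All collapses are conjugates of the given one. To obtain $f$, first collapse each nonempty set $f^{-1}(y)$ onto one of its elements. The function $f$ is injective on these representatives, so it agrees on them with a permutation. ∎

The next definition describes changes that treat each sphere separately.

**Definition 4.** *A rule is a pair $(\mathcal U,\varphi)$, where $\mathcal U$ is a family of subsets of $W$ closed under supersets, and $\varphi(S)=(S\cap X)\cup L$ for some fixed sets $X$ and $L$. A function $C\mapsto Cw$ on doxastic states is spherewise if there is a set of rules such that, for every $C$, the spheres of $Cw$ are exactly the sets $\varphi(S)$ where $(\mathcal U,\varphi)$ is one of the rules and $S\in\mathcal U$ is a sphere of $C$.*

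**Lemma 2.** *A composition of spherewise functions is spherewise.*

*Proof.* A rule $(\mathcal U,\varphi)$ followed by a rule $(\mathcal U',\varphi')$ applies to the sets $S\in\mathcal U$ such that $\varphi(S)\in\mathcal U'$. This family is closed under supersets because $\varphi$ is monotone. The result is
$$\varphi'(\varphi(S))=(S\cap X\cap X')\cup\big((L\cap X')\cup L'\big),$$
which has the required form. ∎

**Theorem 1.** *If $C\mapsto Cw$ is spherewise and $Gw^p=G$ for some $p\geq1$, then $Gw=G$.*

*Proof.* The main step is that, for every $C$, every sphere of $Cw^2$ is a sphere of $Cw^3$.

A sphere of $Cw^2$ is $S'=\varphi(S)=(S\cap X)\cup L$ for some rule $(\mathcal U,\varphi)$ and some sphere $S\in\mathcal U$ of $Cw$. Since $\mathcal U$ contains $S$, it contains $W$, which is a sphere of every state. Therefore $\varphi(W)=X\cup L$ is a sphere of both $Cw$ and $Cw^3$. Being spheres of $Cw$, the sets $S$ and $X\cup L$ are comparable.

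- If $X\cup L\subseteq S$, then $S'=X\cup L$, which is a sphere of $Cw^3$.
- If $S\subseteq X\cup L$, then $S\subseteq S'$, and so $S'\in\mathcal U$. The rule applies to the sphere $S'$ of $Cw^2$. It gives the sphere $\varphi(S')=S'$ of $Cw^3$.

The sets of spheres of $Gw^2,Gw^3,\ldots$ thus form a nondecreasing sequence. This sequence is periodic, hence constant. As a result, $G=Gw^{2p}=Gw^{2p+1}=Gw$. ∎

## B Lexicographic, very radical, moderate severe and deep severe revisions

The definitions in this and the next two appendices are those of [Lib25], restated by taking the unions of the initial classes.

**Definition 5.** *The spheres of the revised state are the following, where $S$ ranges over the spheres of $C$.*

- *$C\,\mathrm{lex}(A)$: the sets $S\cap A$ for $S$ meeting $A$, and all sets $S\cup A$.*
- *$C\,\mathrm{vrad}(A)$: the sets $S\cap A$ for $S$ meeting $A$, and $W$.*
- *$C\,\mathrm{msev}(A)$: the sets $S\cap A$ and $S\cup A$, both for $S$ meeting $A$.*
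- *$C\,\mathrm{dsev}(A)$: the sets $S\cap A$ for $S$ meeting $A$, and the sets $S$ that contain $A$.*

**Theorem 2.** *If a sequence of lexicographic, very radical, moderate severe and deep severe revisions permutes an audience, it fixes each of its states. These four revisions are not swapping and have capacity one.*

*Proof.* The conditions "$S$ meets $A$" and "$S$ contains $A$" are preserved by enlarging $S$. The sets $S\cap A$, $S\cup A$, $W$ and $S$ all have the form $(S\cap X)\cup L$. Each of the four revisions by a fixed $A$ is therefore spherewise, and so is every sequence of them by Lemma 2. A permutation of a finite set has finite order, so Theorem 1 applies to every state of the audience. ∎

## C Full meet, plain severe and radical revisions

**Definition 6.** *The spheres of the revised state are $W$ and the following.*

- *$C\,\mathrm{full}(A)$: the set $\min(A)$.*
- *$C\,\mathrm{psev}(A)$: the set $\min(A)$ and the spheres $S_j$ with $j>\mathrm{imin}(A)$.*
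- *$C\,\mathrm{rad}(A)$: the set $A$ if $C$ is flat; otherwise, the sets $S\cap A$ for the spheres $S\neq W$ that meet $A$.*

A state of three or more classes is never regained once it is left.

**Lemma 3.** *For each of these three revisions, if $C$ has at least three classes and $Cw^p=C$ for some $p\geq1$, then $Cw=C$.*

*Proof.* By Definition 6, a state of at most two classes is always revised into a state of at most two classes. All states on the way from $C$ back to $C$ therefore have at least three. For full meet revision, this forces $w$ to be empty.

Plain severe revision turns $\omega+1\geq3$ spheres into $1+\max(1,\omega-\mathrm{imin}(A))$ spheres. Their number never increases, and it decreases unless $\mathrm{imin}(A)=0$. Every step on the way back to $C$ thus has $\mathrm{imin}(A)=0$, and only replaces $S_0$ by $S_0\cap A$. Since $S_0$ returns to its initial value, no step changes it.

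Radical revision, as long as the state is not flat, replaces the largest sphere $B\neq W$ by $B\cap A$. Since $B$ returns to its initial value, $B\subseteq A$ holds at every step. No step changes the state. ∎

A state of at most two classes is identified by its first class $B$, which is $W$ for the flat state. If $B$ meets $A$, all three revisions turn it into $B\cap A$. Otherwise the agent *restarts*: its first class becomes $A$ for full meet and plain severe revision, and $W$ for radical revision.

**Lemma 4.** *Let $w$ be a sequence of one of these three revisions that permutes an audience of $k$ states, each of at most two classes. The states can be numbered $0,\ldots,k-1$ so that $w$ performs a rotation $j\mapsto j-m \pmod k$.*

*Proof.* Let the $k$ agents hear $w$ repeated forever. The run is periodic, and their states are different at all times. No two agents restart at the same step, since they would reach the same state.

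If nobody ever restarts, first classes only shrink. By periodicity they never change, and $w$ performs the identity.

Otherwise, let agent $a$ restart on a formula $A$, and let $b$ be another agent. Just after this step, their first classes satisfy $B_b\subseteq A\subseteq B_a$. As long as the following formulae meet $B_b$, they also meet $B_a$, and $B_b\subseteq B_a$ is preserved. Therefore $b$ restarts before $a$ restarts again.

By periodicity there are infinitely many restarts. Between two restarts of the same agent all others restart, so every $k$ consecutive restarts involve all $k$ agents. Number the agents and their initial states by the order of their first restart. The agents then restart in the order $0,1,\ldots,k-1,0,1,\ldots$

Let $m$ restarts occur during the first copy of $w$. Counting restarts from zero after that copy, the first one of agent $j$ has number $(j-m)\bmod k$. The rest of the run is again the run of the same audience on $w$ repeated forever, where this number identifies the initial state. After $w$, agent $j$ is thus in state $(j-m)\bmod k$. ∎

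**Theorem 3.** *Full meet, plain severe and radical revisions shuffle no audience of three or more states. Their capacity is two.*

*Proof.* In a shuffled audience of at least three states, every state is moved by some permutation. By Lemma 3, all states have at most two classes. A transposition has a fixed point and is not the identity, so it is not a rotation. This contradicts Lemma 4.

For the lower bound, let $I,J,K$ be different models.

For full meet and plain severe revision, take the first classes $\{K,I\}$ and $\{K\}$. The sequence $\{I,J\},\{J,K\},\{K,I\}$ swaps them, as in the Introduction. The formula $\{K\}$ sends both to $\{K\}$.

For radical revision, take the first classes $\{I\}$ and $W$. The sequence $\{J\},\{K\},\{I\}$ swaps them:
$$\{I\}\to W\to\{K\}\to W,\qquad W\to\{J\}\to W\to\{I\}.$$
The formula $\{I\}$ sends both to $\{I\}$.

In both cases the audience is steered by Lemma 1. ∎

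## D Severe revision

**Definition 7.** *The spheres of $C\,\mathrm{sev}(A)$ are $\min(A)$ and the spheres of $C$ that meet $A$.*

Let $V$ be a sphere of $C$. The *rim* of $C$ in $V$ is the largest sphere strictly contained in $V$, if there is one. The rim evolves independently of the spheres inside it.

**Lemma 5.** *Let $C$ have rim $B$ in $V$, and let $A$ meet $V$. If $A$ meets $B$, the rim of $C\,\mathrm{sev}(A)$ in $V$ is $B$. Otherwise it is $A\cap V$, and the only other spheres are the spheres of $C$ that contain $V$.*

*Proof.* In the first case $B$ and $V$ are kept, and the only new sphere is $\min(A)\subseteq B$. In the second, all spheres strictly inside $V$ are dropped and $\min(A)=A\cap V$. This set differs from $V$ because it misses $B$. ∎

The second case is called a *reset*. A *cut* of $V$ is an unordered partition of $V$ into two nonempty sides. There are $2^{|V|-1}-1$ cuts. An agent with rim $B$ *stands on* the cut $\{B,V\setminus B\}$.

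The upper bound shows that the rims of a shuffled audience always meet each other, and change one at a time to a disjoint set. This is token sliding in the sense of [HD05], on the graph that joins disjoint sets. The last step is the classical parity argument for the fifteen puzzle [JS79].

**Lemma 6.** *An audience shuffled by severe revision has at most $2^{n-1}-3$ states.*

*Proof.* Let the audience $F$ have $k\geq2$ states. Fix a sequence $w_\pi$ for each permutation $\pi$ of $F$, and let $u$ be the concatenation of all of them. A *run* is any concatenation of sequences $w_\pi$, heard by all $k$ agents. During a run, their states are always different. The states that occur in runs are all reachable from each other by formulae of $u$.

*The common spheres.* Call a set *durable* if it meets every formula of $u$. These formulae never remove a durable sphere. By mutual reachability, all states occurring in runs have the same durable spheres. Let $V$ be the smallest; it exists because $W$ is durable. The durable spheres are exactly the spheres that contain $V$.

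Two states of $F$ differ, so one of them has a rim in $V$. By Lemma 5 and mutual reachability, all states occurring in runs have one. Rims are not durable.

*The rims are different.* No two agents are reset at the same step, since they would reach the same state. Suppose that two agents have the same rim at some time. Complete the current $w_\pi$ and continue with $u$. Some formula misses that rim, and the first that does resets both agents, which is impossible.

*The rims meet each other.* When an agent is reset by $A$, its rim becomes $A\cap V$. The other agents are not reset, so their rims meet $A$, and hence $A\cap V$. The rims of two agents therefore meet at all times after either of them has been reset. Every agent is reset during $u$, and the states after $u$ are again those of $F$. The rims thus meet each other in $F$, and consequently at all times in every run.

*Counting.* Two different sets that meet are not sides of the same cut. The agents stand on different cuts of $V$, and so $k\leq2^{|V|-1}-1$. If $V\neq W$, then $k\leq2^{n-2}-1\leq2^{n-1}-3$.

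*Parity.* The remaining case to exclude is $V=W$ and $k\geq2^{n-1}-2$, where at most one cut is vacant. Consider a reset of a rim $B$ by a formula $A$, and let $Z=W\setminus(A\cup B)$. The following $2^{|Z|}$ cuts are all different:
$$\{\,B\cup Y,\ A\cup(Z\setminus Y)\,\},\qquad Y\subseteq Z.$$
The reset agent moves from the cut with $Y=\emptyset$ to the cut with $Y=Z$. No other agent stands on any of them, because its rim meets both $A$ and $B$, while each of their sides misses $A$ or $B$. At least $2^{|Z|}-1$ cuts are therefore vacant, and $|Z|\leq1$.

If $Z$ is empty, the agent stays on its cut. If $|Z|=1$, it trades places with the vacancy. Since $n$ is even, the sizes of the two sides of a cut have the same parity; call it the parity of the cut. Each trade changes the parity of the vacant cut.

At the end of $w_\pi$ the set of states is $F$ again, so the vacancy, if any, is back in its place. The number of trades is even, and $\pi$ is an even permutation. This is a contradiction when $\pi$ is a transposition. ∎

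From now on $V=W$. The rim of a non-flat state is the complement of its last class, and a reset by $A$ produces $[A,W\setminus A]$.

A *selection* is a family of sets that consists of one side of each cut, and whose members all meet each other. A sequence *carries out* a function $g$ on cuts, from a selection $\mathcal M$ to a selection $\mathcal M'$, if every agent that starts on a cut $p$ with its rim in $\mathcal M$ ends on $g(p)$ with its rim in $\mathcal M'$.

Selections are the maximal intersecting families with $W$ removed. The next lemma uses the usual operation on such families, the replacement of a minimal member by its complement; see for example [Mey95].

**Lemma 7.** *Every family of nonempty proper subsets of $W$ that meet each other is contained in a selection. The identity can be carried out from every selection to every other.*

*Proof.* Suppose that the family contains neither side of a cut. If each side missed some member, those two members would be disjoint. One side thus meets all members and can be added. Repeating this step gives a selection.

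Let $\mathcal M\neq\mathcal M'$ be selections, and let $B$ be a smallest set in $\mathcal M\setminus\mathcal M'$. Its complement is in $\mathcal M'$. No proper subset of $B$ is in $\mathcal M$: by the choice of $B$ it would also be in $\mathcal M'$, although it misses $W\setminus B$.

Every member of $\mathcal M$ other than $B$ therefore meets $W\setminus B$. The revision by $W\setminus B$ turns the rim $B$ into $W\setminus B$ and keeps all other rims in $\mathcal M$. It carries out the identity from $\mathcal M$ to a selection that differs from $\mathcal M'$ on one cut fewer. The claim follows by induction. ∎

As a consequence, a function that can be carried out between two selections can be carried out between any two, and such functions are closed under composition.

Two cuts are *adjacent* if one results from the other by moving a single model to the other side. Let $\Gamma$ be the resulting graph. It is the folded $n$-cube with one vertex removed.

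**Lemma 8.** *If $p$ and $q$ are adjacent cuts, the collapse $p\to q$ can be carried out.*

*Proof.* Write $p=\{B,H\cup\{I\}\}$ and $q=\{B\cup\{I\},H\}$, where $B$, $H$ and $\{I\}$ partition $W$ into nonempty sets.

Consider the family made of $B$, of $B\cup\{I\}$, and of the complements of all other nonempty subsets of $B\cup\{I\}$. None of those other subsets contains $B$, so their complements meet $B$. These complements also contain $H$, so they meet each other. By Lemma 7 the family is contained in a selection $\mathcal M$.

The members of $\mathcal M$ that miss $H$ are subsets of $B\cup\{I\}$. By construction they are only $B$ and $B\cup\{I\}$. Replacing them by their complements $H\cup\{I\}$ and $H$ therefore gives another selection $\mathcal M'$.

The revision by $H$ turns the rims $B$ and $B\cup\{I\}$ into $H$, and keeps all other rims in $\mathcal M$. It carries out $p\to q$ from $\mathcal M$ to $\mathcal M'$. ∎

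What remains is a puzzle on a graph. Such puzzles are solved in general in [Wil74, KMS84], and in terms of collapses in [HNP17]. The case needed here has a short direct proof.

Place tokens on some vertices. A *slide* moves a token to an adjacent vacant vertex, and is the effect of a collapse along an edge. In a connected graph, slides turn every set of occupied vertices into every other of the same size. Indeed, the transpositions along the edges generate all permutations, and each of them either preserves the occupied set or changes it by a slide.

**Lemma 9.** *Let $P$ consist of all cuts but two. Every function $P\to P$ is the restriction of a composition of collapses along edges of $\Gamma$.*

*Proof.* Every cut has at least $n-1\geq3$ neighbors. Moreover, $\Gamma$ stays connected when any two vertices are removed. For $n=4$, this holds because $\Gamma$ is the complete bipartite graph $K_{4,3}$. For $n\geq8$, identify each cut with its side that omits a fixed model. This shows that $\Gamma$ has a spanning subgraph that is the hypercube of dimension $n-1$ with one vertex removed, and that hypercube is $(n-1)$-connected.

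Place a token on each vertex of $P$. Let $p,q\in P$ be adjacent, and let $a,b$ be two neighbors of $q$ other than $p$. Slide tokens within the connected graph $\Gamma\setminus\{p,q\}$ until $a$ and $b$ are vacant. Then slide along
$$q\to a,\qquad p\to q\to b,\qquad a\to q\to p,\qquad b\to q.$$
Finally, undo the preparatory slides. The overall effect is the transposition of $p$ and $q$.

The subgraph induced by $P$ is connected, so these transpositions generate all permutations of $P$. The collapse $p\to q$ restricts to a collapse on $P$. Lemma 1 concludes the proof. ∎

**Theorem 4.** *The capacity of severe revision is $2^{n-1}-3$, and no larger audience is shuffled.*

*Proof.* The upper bound is Lemma 6. For the lower bound, control of the rims has to be extended to whole states.

Fix a selection $\mathcal M$, and let $B_p$ be its side of the cut $p$. By Lemma 7, for each $p$ the identity can be carried out from $\mathcal M$ to a selection containing $W\setminus B_p$, and then back to $\mathcal M$. Let $e$ be the concatenation of all these sequences.

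An agent with rim $B_p$ has rim $B_p$ again after $e$. It is reset on the way, since its rim changes. The time of its first reset and its state just after it depend only on $B_p$. All states with rim $B_p$ are thus sent by $e$ to one and the same state $G_p$, whose rim is $B_p$.

Let $P$ be as in Lemma 9 and $F=\{G_p\mid p\in P\}$. This audience has $2^{n-1}-3$ states. Given $f:P\to P$, Lemmas 7–9 provide a sequence $w$ such that $G_pw$ has rim $B_{f(p)}$ for all $p\in P$. Then $G_pwe=G_{f(p)}$. ∎

**Corollary 1.** *Let $C_1,\ldots,C_k$ be non-flat states, with $k\leq2^{n-1}-3$. Assume that their last classes are different and that no two of them cover $W$. For all states $T_1,\ldots,T_k$ of the audience $F$ built in Theorem 4, one sequence of severe revisions turns each $C_i$ into $T_i$.*

*Proof.* The rims are different and meet each other. They belong to a selection by Lemma 7, and the agents stand on different cuts. Slides bring them to different cuts of $P$, and Lemma 9 brings each to the cut of its target. These functions can be carried out ending in $\mathcal M$. The sequence $e$ completes the change. ∎

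## E Natural and restrained revisions

**Definition 8.** *Omitting empty classes,*
$$C\,\mathrm{nat}(A)=[\min(A),\ C(0)\setminus\min(A),\ \ldots,\ C(\omega)\setminus\min(A)].$$
*The state $C\,\mathrm{res}(A)$ results from $C\,\mathrm{nat}(A)$ by splitting each class $X$ into $X\cap A$ followed by $X\setminus A$.*

A strict state is a list of the models. On lists the two revisions coincide: they *lift* the first model of $A$ to the front. This is the move-to-front rule, with a set requested instead of an item.

Both revisions are swapping. The sequence $\{I,J\},\{J\},\{I,K\},\{I\},\{J,K\},\{K\}$ acts as follows on the first three models of a list, and leaves the others in place:
$$KIJ\to IKJ\to JIK\to IJK\to IJK\to JIK\to KJI,$$
$$KJI\to JKI\to JKI\to KJI\to IKJ\to KIJ\to KIJ.$$

**Lemma 10.** *An audience shuffled by natural or restrained revision has at most $(n-1)!$ states.*

*Proof.* These revisions never merge classes. The states of the audience are reachable from each other, so they are orderings of the same classes. The bound follows if there are fewer than $n$ classes. It also follows if the states are lists that all end in the same model.

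Otherwise, a sequence that permutes the audience lifts the last model of some list. Only a formula with no other model does this. Just after that formula, the lists of the agents are all different and all begin with the same model. ∎

The lower bound uses lists only. Fix some pairwise disjoint nonempty sets of models, called *registers*. The *content* of a register is the order of its models in the list, and its *head* is the first of them. Lifting a model does not change the content of the registers it does not belong to. Lifting a head changes no content at all.

A *cell* is a register $c=\{c^+,c^-\}$. It is *true* if its head is $c^+$, and false otherwise. Three cells $s,s',t$ are reserved as scratch space.

All sequences below are fixed in advance and do not depend on the list they revise.

**Lemma 11.** *Let $g$ be a Boolean function of the heads of some non-scratch registers. Let $c$ be a non-scratch cell, possibly one of them. Some sequence sets $c$ to the value of $g$ and changes no other non-scratch content. It only lifts models of those registers, of $c$ and of the scratch cells.*

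*Proof.* Let $Q_1,\ldots,Q_m$ be registers, let $h_i\in Q_i$, and let $d$ be a cell that is not one of them. Consider the *test*
$$\{d^+\},\quad Q_1,\ \ldots,\ Q_m,\quad\{d^-\},\quad\{d^+\}\cup\bigcup_i\,(Q_i\setminus\{h_i\}).$$
Before its last revision, the models that precede $d^+$ are $d^-$ and the heads of the $Q_i$. If every $h_i$ is the head of $Q_i$, the last revision lifts $d^+$, and $d$ is true. Otherwise it lifts a head of some $Q_i$, and $d$ is false. No other content changes.

In particular, a test can set a cell to any conjunction of other cells and their negations, including the empty conjunction.

Set $s$ to true. For each tuple $h$ of heads on which $g$ is false, make three tests: set $t$ to "the heads are $h$", set $s'$ to $s\wedge\neg t$, and set $s$ to $s'$. The cell $s$ now has the value of $g$. A last test copies it into $c$. ∎

The sequences of Lemma 11 are called *assignments*.

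Let $b\geq2$ and $\ell=\lceil\log b\rceil$. A *block* is a register of $b$ models, each with a name of $\ell$ bits. The *memory* consists of $b$ words $M_1,\ldots,M_b$ of $\ell$ cells each. There are also $b$ *guard* cells and two *flag* cells. Including the scratch cells, there are $b\ell+b+5$ cells.

An assignment sees only the head of a block. Reaching the next model requires a formula that excludes the ones already read, and these differ from agent to agent. The solution is to exclude, in turn, every set of the right size.

**Lemma 12.** *For each block $D$, some sequence stores the content of $D$ in the memory. It may change the content of $D$, but it lifts no model of another block and preserves the flags.*

*Proof.* Let $x_1,\ldots,x_b$ be the initial content of $D$. The sequence has rounds $k=0,\ldots,b-1$. Round $k$ does the following for every $S\subseteq D$ of size $k$:

1. revise by $D\setminus S$;
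2. if $M_1,\ldots,M_k$ name exactly the models of $S$, set $M_{k+1}$ to the name of the head of $D$; otherwise leave it unchanged.

The second step is a series of $\ell$ assignments, one for each cell of $M_{k+1}$.

The invariant before round $k$ is that $M_1,\ldots,M_k$ name $x_1,\ldots,x_k$, and that the content of $D$ ends with $x_{k+1},\ldots,x_b$. It holds for $k=0$.

The first $k+1$ models of $D$ are then $x_1,\ldots,x_{k+1}$ in some order. Every formula $D\setminus S$ of the round contains one of them, so only these models of $D$ are lifted. The content keeps ending with $x_{k+2},\ldots,x_b$.

The condition of the second step holds only for $S=\{x_1,\ldots,x_k\}$. For this set, the first step lifts $x_{k+1}$, and the second stores its name. The invariant holds for $k+1$, and after the last round the memory holds $x_1,\ldots,x_b$. ∎

Writing requires formulae that act on some agents and not on others. A guard achieves this: for an agent that has it at the front of the list, every formula containing it has no effect.

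**Lemma 13.** *For each block $D$, some sequence has the following effect whenever the memory holds an ordering $y_1,\ldots,y_b$ of $D$. The content of $D$ becomes $y_1,\ldots,y_b$. Every model of $D$ is lifted, no model of another block is, and the flags are preserved.*

*Proof.* Index the guards as $g_y$ for $y\in D$. The sequence has rounds $k=b,b-1,\ldots,2$. Round $k$ has three steps.

1. For every $y\in D$, set $g_y$ to false if $M_k$ names $y$, and to true otherwise.
2. For every $S\subseteq D$ of size $k-1$, revise by $D\setminus S$.
3. For each $y\in D$ in turn, revise by $\{g_y^+,g_y^-\}$, and then by $(D\setminus S)\cup\{g_y^+\}$ for every $S\subseteq D$ of size $k-1$ that contains $y$.

No step changes the memory or the flags. The invariant before round $k$ is that the content of $D$ ends with $y_{k+1},\ldots,y_b$. Its first $k$ models then form the set $T=\{y_1,\ldots,y_k\}$. The invariant is vacuous for $k=b$.

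The first step consists of assignments on cells and lifts no model of $D$.

Every set $D\setminus S$ of the second step meets $T$, so only models of $T$ are lifted. Each $z\in T$ is lifted when $S=T\setminus\{z\}$. After this step, the models of $T$ precede all other models, guards included.

In the third step, consider first $y\neq y_k$. The cell $g_y$ is true, so $g_y^+$ is lifted. The following formulae for this $y$ all contain $g_y^+$, and change nothing.

Consider now $y=y_k$. The cell $g_y$ is false, so $g_y^-$ is lifted and $g_y^+$ remains behind all of $T$. Each following formula for this $y$ meets $T$ and omits $y_k$. It therefore lifts a model of $T\setminus\{y_k\}$. Each such model $z$ is lifted when $S=T\setminus\{z\}$.

After the round, $y_k$ is the last model of $T$, and no model of $D\setminus T$ has been lifted. This is the invariant for $k-1$. After round $2$ the content is $y_1,\ldots,y_b$. The second step of round $b$ lifts every model of $D$. ∎

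**Lemma 14.** *If $b\geq2$, $r\geq1$ and $rb+2(b\lceil\log b\rceil+b+5)\leq n$, natural and restrained revisions steer an audience of $(b!)^r$ states.*

*Proof.* The inequality leaves room for the cells and for $r$ blocks $D_1,\ldots,D_r$. The audience consists of the lists that begin with all models outside the blocks in a fixed order, and continue with $D_r,\ldots,D_1$, each block in an arbitrary order. Such a list is identified by the tuple of the contents of its blocks.

Let $u=(u_1,\ldots,u_r)$ and $v=(v_1,\ldots,v_r)$ be different tuples, and let $p$ and $q$ be the flags. The following sequence transposes $u$ and $v$. Reading and writing are the sequences of Lemmas 12 and 13.

1. Set $p$ and $q$ to true.
2. For $i=1,\ldots,r$: read $D_i$; set $p$ to false if the memory differs from $u_i$; set $q$ to false if it differs from $v_i$; write $D_i$.
3. For $i=1,\ldots,r$: read $D_i$; set the memory to $v_i$ if $p$ is true and to $u_i$ if $q$ is true; write $D_i$.
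4. Revise by each single model outside the blocks, in the reverse of their fixed order.

All conditional changes are assignments. The second step restores the contents of the blocks. It leaves $p$ true exactly when their tuple is $u$, and $q$ true exactly when it is $v$. The third step turns $u$ into $v$ and $v$ into $u$, and preserves all other tuples. It also leaves the blocks in the order $D_r,\ldots,D_1$. After the fourth step the list is in the audience again.

Omitting the case of $q$ from the third step gives the collapse $u\to v$. The audience is steered by Lemma 1. ∎

**Theorem 5.** *The capacities of natural and restrained revisions are at least*
$$2^{\,n\log n-2n\log\log n-O(n)},$$
*and neither revision shuffles more than $(n-1)!$ states. Both capacities are $n^{(1-o(1))n}$.*

*Proof.* The upper bound is Lemma 10. For large $n$, let $b=\lfloor n/\log^2n\rfloor$ and let $r$ be the largest integer allowed by Lemma 14. The cells take $O(n/\log n)$ models, so $rb\geq n-O(n/\log n)$. Since $\log b!\geq b(\log b-2)$,
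$$\log\,(b!)^r\ \geq\ \big(n-O(n/\log n)\big)\big(\log n-2\log\log n-O(1)\big)\ \geq\ n\log n-2n\log\log n-O(n).$$
∎
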